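# Identifying Helpful Learnwares with Nearly Optimal Anchors in Every Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learnware market holds $C$ trained models and must tell a user which of them suit her task without seeing her data. Xie et al. proposed that she test a few *anchors* in place of the whole market, and analysed this for markets that cluster well. We determine how many tests are needed, up to one logarithm, for every market and every family of admissible anchors. The answer is governed by the *anchor margin* $\gamma$, which measures how easily a correctly guessed task can be verified through a kernel mean embedding. With $\varepsilon$-private one-bit tests, $\Omega(1/(\varepsilon\gamma)^2)$ tests are necessary, and $O(\log C/(\varepsilon\gamma)^2)$ suffice to judge all $C$ learnwares at once. The logarithm cannot be removed, and the size of the data domain plays no role. As consequences, we characterize the sample complexity of answering linear queries under fully interactive local privacy, and show that finding one near-best classifier is about as hard as scoring all of them. A companion theorem treats exact scores.

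## 1 Introduction

The learnware paradigm [27] lets a user solve her task with models that other people have trained. A market stores the models with specifications, most often reduced kernel mean embeddings (RKME) [25], and must point out the helpful ones without access to her data. Trying every model is too expensive when the number $C$ of learnwares is large.

Xie et al. [26] proposed a way around this. The user tests a few anchors, and her answers let the market judge learnwares that she never tests. Their anchors are cluster medoids. Their analysis needs a market that clusters well, and losses of bounded norm in one reproducing kernel Hilbert space (RKHS). A market may have neither property and still be easy to search, which raises two questions:

1. *Which property of a market decides how many tests are needed?*
2. *How should anchors be chosen to attain that number?*

For the first question, we consider an easier problem, in which the market has guessed the user's task and only has to verify its judgments. We measure the difficulty of verification by a margin between kernel mean embeddings. For the second, we prove that **searching costs at most $O(\log C)$ times as much as verifying the hardest guess**. This holds although the possible tasks form a continuum and there may be $2^C$ possible outputs. It uses the fact that mixtures of tasks are again tasks, as in the instance-recurrent setting of [26], and it fails without that property.

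The method has three further consequences.

- A local, two-sided version of the RKHS assumption of [26] is necessary and sufficient for estimating all losses. This determines, up to $\log C$ and a constant factor in the accuracy, the sample complexity of any $C$ linear queries under interactive local privacy. The non-interactive case was settled in [11].
- For binary classification, finding one near-best model is about as hard as scoring the whole market.
- With exact scores, a related quantity determines the number of anchors. Any scheme of this kind that never errs can be made private at polynomial cost.

Section 2 fixes the model, and Sections 3 and 4 answer the two questions. Section 5 gives examples, Section 6 discusses earlier work, and Section 7 concludes. Proofs are in the Appendix.

## 2 Preliminary

**Tasks and helpfulness** Records $z=(x,y)$ lie in a finite set $\mathcal Z$, whose size enters no bound. A task is a distribution $P$ on $\mathcal Z$, and we write $f(P)=\mathbb E_{z\sim P}f(z)$. The market knows the losses $L_i:\mathcal Z\to[0,1]$ of its $C\ge2$ learnwares. The user's task is an unknown member of a closed convex family $\mathcal P$, such as all distributions or all mixtures of the developers' tasks.

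Learnware $i$ is helpful on a set $\mathcal A_i\subseteq\mathcal P$ and unhelpful on a set $\mathcal B_i\subseteq\mathcal P$. These may be any nonempty convex sets. The standard choice is
$$\mathcal A_i=\{P:L_i(P)\le\theta_0\},\qquad \mathcal B_i=\{P:L_i(P)\ge\theta_1\}.$$
We consider two goals.

- *Identification:* output a set containing every $i$ with $P\in\mathcal A_i$ and no $i$ with $P\in\mathcal B_i$.
- *Scoring to accuracy $\alpha\in(0,1]$:* estimate every $L_i(P)$ within $\alpha$. For this goal, $\mathcal P$ consists of all distributions.

Unless stated otherwise, the entire output must be correct with probability at least $0.9$ for every $P\in\mathcal P$.

Identification also covers a learnware that serves only a region of the task. Call it helpful if its region has mass at least $w$ and conditional loss at most $\theta_0$. Call it unhelpful if the mass is at most $w/2$ or the conditional loss is at least $\theta_1$. This amounts to two convex pairs with the same $\mathcal A_i$, and so only doubles $C$.

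**Anchors and tests** The admissible anchors form a nonempty closed set $\Phi$ of functions $\phi:\mathcal Z\to[-1,1]$. Anchors taken from the market give $\Phi_{\rm mkt}=\{L_1,\dots,L_C\}$. Freely constructed anchors give $\Phi_{\rm all}=[-1,1]^{\mathcal Z}$.

Fix $\varepsilon\in(0,1]$. In a *test*, the market sends an anchor $\phi$, and the user takes a fresh record $z\sim P$ and returns a random sign with mean $\frac{\varepsilon}{3}\phi(z)$. A *scheme* chooses its tests adaptively and may use randomness.

**Locally private protocols** More generally, give each of $N$ independent records to its own party. The parties and the market write on a public transcript, in any order and any number of times. The protocol is *locally private* if changing one record changes the probability of each transcript by a factor of at most $e^\varepsilon$. Every scheme is locally private. We take transcripts to be discrete and to include the market's coins and output.

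**Kernel mean embeddings** A *design* $\lambda$ is a finitely supported distribution on $\Phi$. It defines the kernel $\mathbb E_{\phi\sim\lambda}[\phi(z)\phi(z')]$, under which the mean embeddings of two tasks are at distance
$$d_\lambda(P,Q)=\Big(\mathbb E_{\phi\sim\lambda}\big(\phi(P)-\phi(Q)\big)^2\Big)^{1/2}.$$
By Carathéodory's theorem, every distribution on $\Phi$ has the same kernel as some design. The RKHS ball of radius $U$, with constants added, is
$$\mathcal F(\lambda,U)=\big\{c+\mathbb E_{\phi\sim\lambda}[w(\phi)\,\phi]\ :\ c\in\mathbb R,\ \mathbb E_\lambda w^2\le U^2\big\}.$$

## 3 When Can a Judgment Be Verified?

### 3.1 Analyses of anchor-based identification

Suppose the market correctly guesses that the task is $Q$. To discard learnware $i$, it must rule out every task in $\mathcal A_i$. To recommend the learnware, it must rule out every task in $\mathcal B_i$. The anchors may be tailored to $Q$, but they have to serve all learnwares together. A useful set of anchors therefore keeps $Q$ far from one of the two sets for each $i$. The anchors need not resemble the learnwares that they help to judge.

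### 3.2 The proposed criteria

**Definition 1.** The *anchor margin* of the market is
$$\gamma_\Phi=\inf_{Q\in\mathcal P}\ \sup_{\lambda}\ \min_{i\in[C]}\ \max\big\{d_\lambda(Q,\mathcal A_i),\,d_\lambda(Q,\mathcal B_i)\big\}.$$

For scoring, a dual description is more informative. An *$\alpha$-sandwich of $L_i$ at $Q$* is a pair of functions with $l_i\le L_i\le u_i$ on all of $\mathcal Z$ and $u_i(Q)-l_i(Q)\le\alpha$.

**Definition 2.** The *sandwich norm* $U_\Phi(\alpha)$ is the infimum of all $U$ such that, for every task $Q$, some $\mathcal F(\lambda,U)$ contains an $\alpha$-sandwich at $Q$ of every $L_i$. The *sandwich number* $r_\Phi(\alpha)$ is the least $r$ such that, for every $Q$, the span of the constants and some $r$ anchors contains such sandwiches.

The assumption of [26] corresponds to one fixed kernel with $l_i=u_i=L_i$. Definition 2 lets the kernel depend on the task and asks only for bounds on the losses. When anchors are freely constructed, every bounded kernel is available, by the standard Gaussian rounding behind the little Grothendieck inequality.

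**Proposition 1.** *If $k$ is a kernel with $k(z,z)\le1$, there is a design $\lambda$ on $\Phi_{\rm all}$ such that $\mathcal F(\lambda,\sqrt{\pi/2}\,U)$ contains every function of RKHS norm at most $U$.*

### 3.3 The theoretical guarantee

The criteria are necessary because, near any given task, every protocol is limited by a single kernel.

**Proposition 2.** *Fix a scheme with $N\ge1$ tests from $\Phi$ and a task $Q$, and put $\delta=1/(64\varepsilon\sqrt N)$. There is a design $\lambda$ such that, whenever $d_\lambda(P,Q)\le\delta$, the transcripts under $P$ and $Q$ have total variation distance at most $0.3$. If the anchors are chosen without looking at the answers, $\lambda$ does not depend on $Q$. With $\Phi=\Phi_{\rm all}$, the first claim holds for every locally private protocol on $N$ records.*

## 4 A Nearly Optimal Anchor-based Method

**The selection of anchors** The designs in Section 3 depend on the unknown task. The next statement replaces the correct guess by a random one.

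**Proposition 3.** *Suppose that for each $Q\in\mathcal P$ a function $g^Q:\mathcal Z\to\mathbb R$ satisfies $g^Q(Q)>v$. Then there is a finitely supported distribution $m$ on $\mathcal P$ with $\mathbb E_{Q\sim m}\,g^Q(P)>v$ for every $P\in\mathcal P$.*

We take $g^Q$ to be a weighted average, over the learnwares, of the evidence supplied by the design for $Q$. A random guess then makes progress on this average for every user.

**The utilization of anchors** The market keeps two running totals for each learnware: evidence against its being helpful, and evidence against its being unhelpful. Its weight decreases exponentially in their sum. Before each test, the market applies Proposition 3 to the current weights, draws a guess, and sends an anchor from the design of that guess. The weights direct the tests toward undecided learnwares. They range over the $C$ learnwares rather than over tasks or outputs, which is why only $\log C$ is lost. Appendix A gives the pseudocode.

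**Analysis** Our main result is the following.

**Theorem 1.** *For every market and every $\Phi$, the least number $N^*$ of tests that suffices for identification satisfies*
$$\frac{1}{4096\,\varepsilon^2\gamma_\Phi^2}\ \le\ N^*\ \le\ \frac{10^4\ln(30C)}{\varepsilon^2\gamma_\Phi^2}+1 .$$
*For $\Phi=\Phi_{\rm all}$, the lower bound holds for every locally private protocol.*

Once the market's coins are drawn, the scheme is a binary tree of anchors that can be built before any user arrives. For constant $\varepsilon\gamma_\Phi$, the tree has depth $O(\log C)$ and size polynomial in $C$.

**Theorem 2.** *The least number $N^*(\alpha)$ of tests that suffices for scoring to accuracy $\alpha$ satisfies*
$$\frac{U_\Phi(4\alpha)^2}{(128\,\varepsilon\alpha)^2}\ \le\ N^*(\alpha)\ \le\ O\left(\Big(1+\frac{U_\Phi(\alpha)^2}{\varepsilon^2\alpha^2}\Big)\log C\right).$$
*For $\Phi=\Phi_{\rm all}$, the lower bound holds for every locally private protocol. Accuracy $4\alpha$ is attainable in $\lfloor\log_2C\rfloor+1$ rounds, with one more factor of $\log C$ in the upper bound.*

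Scoring is the problem of answering $C$ arbitrary bounded linear queries. For general problems, fully interactive local protocols can need exponentially fewer records than protocols that query each record once [18]. Theorem 2 limits this advantage to $O(\log C)$ for linear queries, up to a constant factor in the accuracy.

**Identifying one learnware** A user might hope to pay less by asking for a single good model. In binary classification, she can save very little.

**Theorem 3.** *Let $\mathcal Z=\mathcal X\times\{\pm1\}$, and let the $L_i$ be the 0–1 losses of classifiers. Suppose that, for every task, a locally private protocol on $N$ records outputs with probability at least $0.9$ a classifier whose loss is at most $\min_iL_i(P)+\alpha$. The classifier need not belong to the market. Then*
$$U_{\Phi_{\rm all}}(6\alpha)\le\max\{384\,\varepsilon\alpha\sqrt N,\ 6\}.$$
*Hence $O\big((N+(\varepsilon\alpha)^{-2})\log C\big)$ tests score the whole market to accuracy $6\alpha$.*

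Conversely, scoring to accuracy $\alpha/2$ finds such a classifier. The sandwich norm thus also characterizes distribution-free agnostic learning of finite classes under local privacy.

**Exact scores** Now suppose the user returns $\phi(P)$ exactly, where $P$ may be her empirical distribution, and we count the anchors that she examines. Let $E_\Phi(\alpha)$ be the optimal worst-case expected count among schemes that score to accuracy $\alpha$ and never err, whatever the task and the coins.

**Theorem 4.** *For every market and every $\Phi$,*
$$r_\Phi(2\alpha)\ \le\ E_\Phi(\alpha)\ \le\ r_\Phi(\alpha)\,(\log_{4/3}C+5).$$
*Moreover, $U_{\Phi_{\rm all}}(2\alpha)\le3(r_\Phi(\alpha)+1)/\alpha$.*

By Theorem 2, an error-free scheme with $E\ge1$ exact scores can therefore be replaced by $O(E^2\log C/(\varepsilon^2\alpha^4))$ private tests from $\Phi_{\rm all}$, at accuracy $4\alpha$. This holds however sensitive the original scheme is to noise.

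## 5 Examples

Here $\varepsilon$ is constant, $\theta_0=1/3$, $\theta_1=2/3$, and $\mathcal P$ contains all tasks. We write $e_z$ for the point mass at $z$.

### 5.1 A toy example

Let $\mathcal Z=\{0,\dots,C\}$ and $L_i(z)=\mathbf 1[z\ge i]$, with anchors from the market. Any two learnwares have losses $0$ and $1$ on some task, so no learnware represents another uniformly over tasks.

Given $Q$, let $j$ be the number of learnwares with $L_i(Q)\ge1/2$. Use the uniform design on $L_j$ and $L_{j+1}$, omitting one that does not exist. For $i\le j$, every $P\in\mathcal A_i$ has $L_j(P)\le1/3$. For $i>j$, every $P\in\mathcal B_i$ has $L_{j+1}(P)\ge2/3$. Thus $\gamma_\Phi\ge1/(6\sqrt2)$, and $O(\log C)$ tests suffice.

The $C+1$ point masses require different outputs, while $N$ tests allow at most $2^N$ outputs for fixed coins. Hence $2^N\ge0.9(C+1)$, and the logarithm in Theorem 1 is necessary.

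### 5.2 A market of specialists

On the same domain, let $L_i(z)=\mathbf 1[z\ne i]$. For a design on $\Phi_{\rm mkt}$, the tasks $e_0\in\mathcal B_i$ and $e_i\in\mathcal A_i$ are at distance $\sqrt{\lambda(L_i)}$. So $\gamma_{\Phi_{\rm mkt}}\le C^{-1/2}$, and $\Omega(C)$ tests are needed. If $\phi$ is a uniformly random sign function, however, then $L_i=1-\mathbb E[\phi(i)\phi]$. So $U_{\Phi_{\rm all}}(\alpha)\le1$, and constructed anchors need only $O(\log C)$ tests.

This market also shows why $\mathcal P$ must be convex. Restrict the tasks to $e_1,\dots,e_C$. The anchor $L_j$ verifies the guess $e_j$ with margin $1$. Yet, until $L_j$ is tested, the answers are distributed as under $e_0$. A scheme with $N$ tests from the market therefore has average success probability at most $(N+1)/C$.

### 5.3 Linear classifiers

For every distribution on a finite subset of $\mathbb R^d$, there are $M$ sets such that each halfspace is contained in one of them with excess mass at most $\alpha/2$. Here $M$ depends only on $d$ and $\alpha$ [3]. Let $G^{+1}$ and $G^{-1}$ be such sets for the two sides of a classifier. Then $\mathbf 1[x\notin G^{y}]$ and $\mathbf 1[x\in G^{-y}]$ form an $\alpha$-sandwich of its loss. The uniform design on these functions gives $U_{\Phi_{\rm all}}(\alpha)\le\sqrt2M$. Every market of linear classifiers in fixed dimension can therefore be scored with $O(\log C)$ tests.

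A fixed kernel cannot achieve this. There are $C$ linear classifiers in $\mathbb R^3$ whose sign matrix has discrepancy $C^{-\Omega(1)}$ [17], and hence margin $C^{-\Omega(1)}$ in every Hilbert space [23]. By Proposition 2, a non-adaptive scheme gives one design with $d_\lambda(\mathcal A_i,\mathcal B_i)\ge\delta$ for all $i$. Separating these sets by hyperplanes realizes the matrix with margin $\Omega(\delta)$, so such a scheme needs $C^{\Omega(1)}$ tests. The link between non-interactive learning and margin is due to [7].

## 6 Related Work

Anchor learnwares were suggested in [27] and realized in [26]. Later work indexes specifications for faster identification [24] and studies how RKME protects developers' data [21]. These papers analyse particular methods, whereas we compare with all schemes on each market.

For non-interactive local privacy, approximate factorization norms characterize linear queries [11] and agnostic learning [10]. These norms correspond to one kernel that approximates the losses uniformly. The instance-optimal bounds of [1] concern average error. To our knowledge, Theorem 2 is the first characterization of worst-case error, within a logarithm of the number of queries, that allows interaction. Proposition 2 uses the product structure of transcripts, as do [2, 9].

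The closest interactive results are general characterizations with larger gaps. Feldman's statistical dimension [12] also compares search with testing against a reference distribution, but loses a factor involving $\log|\mathcal Z|$ and the inverse squared tolerance. The decision-estimation coefficient handles convex families [13], including sequential local privacy [5]. Its gap is governed by the logarithm of the number of tasks or outputs, or of a corresponding covering number. It already gives a $\log C$ gap for selecting one model, but for identification and scoring that term can be of order $C$. The minimax exchange in Proposition 3 is familiar from this line of work [13, 20]. Our contribution is to apply it to separate certificates for all learnwares and to balance them with multiplicative weights [14].

The inner optimization in Definition 1 is a form of the characteristic time in sequential testing [6, 8], where it is attained as the error probability tends to zero. Theorem 1 attains its worst case at constant confidence. Affine tests between convex hypotheses under a fixed experiment appear in [15]. The duality between matching moments and sandwiching appears in [16], repeated inference of a constant fraction of unqueried answers in [19], and our truncated estimator follows [4].

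## 7 Conclusion

The cost of identifying all helpful learnwares is, within $O(\log C)$, the cost of verifying the hardest guess of the user's task. Kernel mean embeddings suffice to attain it, provided that the kernel can change with the user's answers.

Two limits remain. We count the user's work, and do not claim that the market can compute its anchors efficiently. Our lower bounds also cover only local protocols and linear scores. They do not cover scores that process the whole sample nonlinearly, such as the reweighted criterion of [26].

# Appendix

## A Pseudocode of the Method

A *certificate system* with parameters $(U,V,v)$, where $U>0$, assigns to each $Q\in\mathcal P$ a design $\lambda^Q$ and functions $a_i^Q,b_i^Q\in\mathcal F(\lambda^Q,U)$. Each function comes with a representation $(c,w)$ in which $|c|\le V$, and
$$a_i^Q(Q)+b_i^Q(Q)\ge v\qquad\text{for all } i.$$
Given $N$, put
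$$\sigma=V+\frac{3U}{\varepsilon},\qquad s=\ln(30C),\qquad \eta=\frac1\sigma\sqrt{\frac sN},\qquad \Delta=2\sigma\sqrt{\frac sN}.$$
Then $\eta\sigma^2=\Delta/2$ and $\eta N\Delta/2=s$. Let $\psi(x)=\max\{-1,\min\{x,1\}\}$.

**Algorithm 1** Set $S_i=T_i=0$ for all $i$, and repeat the following $N$ times.

1. Let $\nu$ be the distribution on $[C]$ with $\nu_i\propto e^{-(S_i+T_i)/2}$.
2. Apply Proposition 3 to $g^Q=\sum_i\nu_i(a_i^Q+b_i^Q)$ at level $v-\Delta$, and draw $Q\sim m$.
3. Draw $\phi\sim\lambda^Q$, test it, and receive the sign $\beta$.
4. For each $i$, let $X_i=c+3w(\phi)\beta/\varepsilon$, where $(c,w)$ represents $a_i^Q$. Define $Y_i$ from $b_i^Q$ in the same way.
5. Add $\psi(\eta X_i)$ to $S_i$ and $\psi(\eta Y_i)$ to $T_i$.

Return $\hat a_i=S_i/(\eta N)$ and $\hat b_i=T_i/(\eta N)$.

## B Proofs

### B.1 Proof of Proposition 1

Write $k(z,z')=\langle\varphi(z),\varphi(z')\rangle$ in a finite-dimensional space. For a standard Gaussian vector $G$, let $\phi_G(z)=\|\varphi(z)\|\operatorname{sign}\langle G,\varphi(z)\rangle$. There are finitely many such functions, so the law of $\phi_G$ is a design. For every vector $h$,
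$$\mathbb E\big[\langle G,h\rangle\,\phi_G(z)\big]=\sqrt{2/\pi}\,\langle h,\varphi(z)\rangle .$$
Thus $w=\sqrt{\pi/2}\;\mathbb E[\langle G,h\rangle\mid\phi_G]$ represents $\langle h,\varphi\rangle$, and $\mathbb Ew^2\le\frac\pi2\|h\|^2$. ∎

### B.2 Proof of Proposition 2

The probability of a transcript $t$ given the records factorizes as $q_0(t)\prod_{j=1}^Nq_j(t,z_j)$. By privacy, the set of possible transcripts does not depend on the records. On this set, define
$$\xi_j(t)=\frac{q_j(t,P)}{q_j(t,Q)}-1 .$$
The likelihood ratio of the transcript under $P$ to that under $Q$ is $\prod_j(1+\xi_j)$.

All expectations below are under $Q$. For $J\subseteq[N]$, the product $\prod_{j\in J}(1+\xi_j)$ is the likelihood ratio when only the parties in $J$ switch to $P$, so its mean is $1$. Taking $|J|=1$ and $|J|=2$ shows that the $\xi_j$ have mean zero and are orthogonal. Hence
$$\mathbb E\Big(\sum_j\xi_j\Big)^2=\sum_j\mathbb E\xi_j^2=:\kappa .$$

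We claim that $\kappa\le4\varepsilon^2N\,d_\lambda(P,Q)^2$ for a design $\lambda$ that does not depend on $P$.

- For a scheme, $q_j(t,z)=\frac12\big(1+\frac\varepsilon3\beta_j\phi_j(z)\big)$, where $\phi_j$ and $\beta_j$ are the $j$-th anchor and answer. Thus $|\xi_j|\le\frac\varepsilon2|\phi_j(P)-\phi_j(Q)|$. Let $\lambda$ be the law of $\phi_j$ for uniform $j$. If the scheme is non-adaptive, this law does not depend on $Q$.
- For a general protocol, let $\phi_{j,t}(z)=\frac1{2\varepsilon}\big(q_j(t,z)/q_j(t,Q)-1\big)$. This lies in $\Phi_{\rm all}$ because $e^\varepsilon-1\le2\varepsilon$. Also $\xi_j=2\varepsilon(\phi_{j,t}(P)-\phi_{j,t}(Q))$. Let $\lambda$ be the law of $\phi_{j,t}$ for uniform $j$.

If $d_\lambda(P,Q)\le\delta$, then $\kappa\le1/1024$. By Markov's inequality, both $|\sum_j\xi_j|\le0.1$ and $\sum_j\xi_j^2\le0.1$ hold except with probability $110/1024$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the likelihood ratio is then at least $e^{-0.2}$. The total variation distance is therefore
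$$\mathbb E\Big(1-\prod_j(1+\xi_j)\Big)_+\le1-e^{-0.2}+\frac{110}{1024}<0.3 .\qquad∎$$

### B.3 Proof of Proposition 3

The sets $\{P\in\mathcal P:g^Q(P)>v\}$ are relatively open and cover the compact set $\mathcal P$. Choose a finite subcover, indexed by $Q_1,\dots,Q_n$. Then $\min_{P\in\mathcal P}\max_jg^{Q_j}(P)>v$. The payoff $\sum_jm_jg^{Q_j}(P)$ is bilinear in $(m,P)$, and $\mathcal P$ is convex. The minimax theorem gives the required $m$. ∎

### B.4 The analysis of Algorithm 1

**Lemma 1.** *For every $P\in\mathcal P$, with probability at least $0.9$, all $i$ satisfy*
$$\hat a_i\le\sup_Qa_i^Q(P)+\Delta,\qquad \hat b_i\le\sup_Qb_i^Q(P)+\Delta,\qquad \hat a_i+\hat b_i\ge v-3\Delta .$$

*Proof.* Given the past and the guess $Q$, the variables $X_i$ and $Y_i$ have means $a_i^Q(P)$ and $b_i^Q(P)$, and second moments at most $\sigma^2$. The function $\psi$ is odd, and $e^{\psi(x)}\le1+x+x^2$ for all real $x$.

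Put $A_i=\sup_Qa_i^Q(P)$. Given the past,
$$\mathbb E\,e^{\psi(\eta X_i)}\le1+\eta A_i+\eta^2\sigma^2\le e^{\eta(A_i+\Delta/2)} .$$
Multiplying over the $N$ steps and applying Markov's inequality gives
$$\Pr[\hat a_i>A_i+\Delta]\le e^{-\eta N\Delta/2}=\frac1{30C}.$$
The same argument applies to $\hat b_i$.

Next let $W=\sum_ie^{-(S_i+T_i)/2}$, which starts at $C$. By convexity of the exponential,
$$e^{-(\psi(\eta X_i)+\psi(\eta Y_i))/2}\le\tfrac12\big(e^{\psi(-\eta X_i)}+e^{\psi(-\eta Y_i)}\big)\le1-\tfrac\eta2(X_i+Y_i)+\tfrac{\eta^2}2(X_i^2+Y_i^2).$$
Step 2 ensures that $\sum_i\nu_i(X_i+Y_i)$ has conditional mean at least $v-\Delta$. In conditional expectation, each step therefore multiplies $W$ by at most
$$1-\tfrac\eta2(v-\Delta)+\eta^2\sigma^2\le e^{-\eta(v-2\Delta)/2}.$$
With probability at least $29/30$, the final value satisfies
$$W\le30C\,e^{-\eta N(v-2\Delta)/2}=e^{-\eta N(v-3\Delta)/2}.$$
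Each term $e^{-\eta N(\hat a_i+\hat b_i)/2}$ is at most $W$, which proves the third inequality. The failure probabilities sum to at most $2/30+1/30$. ∎

### B.5 Proof of Theorem 1

Write $\gamma=\gamma_\Phi$, and note that $\gamma\le2$.

**Lower bound** Fix $Q\in\mathcal P$, and take $\lambda$ and $\delta$ from Proposition 2. Suppose that $P\in\mathcal A_i$ and $P'\in\mathcal B_i$ both lie within $\delta$ of $Q$. Their transcripts are then within $0.6$ in total variation. But $i$ is output with probability at least $0.9$ under $P$ and at most $0.1$ under $P'$, a contradiction. Hence $\gamma\ge\delta$, which is the stated bound.

**Upper bound** Assume $\gamma>0$. For each $Q$, choose a design $\lambda=\lambda^Q$ whose value in Definition 1 is at least $\gamma/2$.

Suppose $d_\lambda(Q,\mathcal A_i)\ge\gamma/2$. The embedding of $\mathcal A_i$ in $L_2(\lambda)$ is convex, so some $w$ with $\mathbb E_\lambda w^2=1$ satisfies $\mathbb E_\lambda[w(\phi)(\phi(Q)-\phi(P))]\ge\gamma/2$ for all $P\in\mathcal A_i$. Set
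$$a_i^Q(z)=\frac\gamma2+\mathbb E_\lambda\big[w(\phi)(\phi(z)-\phi(Q))\big],\qquad b_i^Q=0 .$$
Otherwise $d_\lambda(Q,\mathcal B_i)\ge\gamma/2$. In that case, define $b_i^Q$ from $\mathcal B_i$ in the same way and set $a_i^Q=0$.

This is a certificate system with parameters $(1,2,\gamma/2)$. For every $Q$, it has $a_i^Q(P)\le0$ on $\mathcal A_i$ and $b_i^Q(P)\le0$ on $\mathcal B_i$. Since $\sigma\le5/\varepsilon$, any $N>10^4s/(\varepsilon\gamma)^2$ gives $5\Delta<\gamma/2$.

Run Algorithm 1, output $\{i:\hat a_i\le\Delta\}$, and assume the event of Lemma 1. If $P\in\mathcal A_i$, then $\hat a_i\le\Delta$. If $P\in\mathcal B_i$, then $\hat b_i\le\Delta$, so $\hat a_i\ge\gamma/2-4\Delta>\Delta$. ∎

### B.6 Proof of Theorem 2

**Lemma 2.** *Let $\rho,\delta>0$. Suppose $f(P)\le f(Q)+\rho$ for every distribution $P$ with $d_\lambda(P,Q)\le\delta$. Then some $u\in\mathcal F(\lambda,\rho/\delta)$ satisfies $u\ge f$ on $\mathcal Z$ and $u(Q)=f(Q)+\rho$.*

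*Proof.* If $d_\lambda(P,Q)>\delta$, apply the hypothesis to the point at distance $\delta$ on the segment from $Q$ to $P$. This gives $f(P)-f(Q)\le(\rho/\delta)\,d_\lambda(P,Q)$. Combining the two cases,
$$\max_P\ \min_{\mathbb E_\lambda w^2\le(\rho/\delta)^2}\Big\{f(P)-f(Q)-\rho-\mathbb E_\lambda\big[w(\phi)(\phi(P)-\phi(Q))\big]\Big\}\le0 .$$
By the minimax theorem, one $w$ works for all $P$, including point masses. Take $u(z)=f(Q)+\rho+\mathbb E_\lambda[w(\phi)(\phi(z)-\phi(Q))]$. ∎

**Lower bound** Fix $Q$, and take $\lambda$ and $\delta$ from Proposition 2. If $d_\lambda(P,Q)\le\delta$, then with probability at least $0.5$ under $Q$ the output is accurate for both $P$ and $Q$. Thus $|L_i(P)-L_i(Q)|\le2\alpha$. Applying Lemma 2 to $L_i$ and $-L_i$ gives $4\alpha$-sandwiches in $\mathcal F(\lambda,2\alpha/\delta)$. Hence $U_\Phi(4\alpha)\le128\,\varepsilon\alpha\sqrt N$.

**Upper bound** Put $U=U_\Phi(\alpha)+\varepsilon\alpha$, and choose $\alpha$-sandwiches $l_i^Q,u_i^Q\in\mathcal F(\lambda^Q,U)$ for each $Q$. Subtracting a known constant from each loss and its sandwiches, we may assume that $L_i(z_0)=0$ at a fixed record $z_0$.

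Let $c$ and $c'$ be the constant terms of $l_i^Q$ and $u_i^Q$. The remaining terms are bounded by $U$ pointwise. Evaluating at $z_0$ gives $c\le U$ and $c'\ge-U$, and evaluating at $Q$ gives $c'-c\le\alpha+2U$. So $a_i^Q=l_i^Q$ and $b_i^Q=-u_i^Q$ form a certificate system with parameters $(U,\alpha+3U,-\alpha)$.

On the event of Lemma 1, $L_i(P)$ lies in $[\hat a_i-\Delta,\,-\hat b_i+\Delta]$, an interval of length at most $\alpha+5\Delta$. Its midpoint is accurate to $\alpha$ once $\Delta\le\alpha/5$, that is, once $N\ge100\sigma^2s/\alpha^2$. Since $\sigma\le\alpha+6U/\varepsilon$, the bound follows.

**Few rounds** Keep a set $J$ of undecided learnwares. Proposition 3, applied to minus the average gap, gives a distribution $m$ with
$$\mathbb E_{Q\sim m}\ \frac1{|J|}\sum_{i\in J}\big(u_i^Q(P)-l_i^Q(P)\big)\le\frac{3\alpha}2\qquad\text{for all }P. \tag{1}$$
The averages $\bar l_i=\mathbb E_m\,l_i^Q(P)$ and $\bar u_i=\mathbb E_m\,u_i^Q(P)$ enclose $L_i(P)$. For at least half of $J$, they differ by at most $3\alpha$.

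In one round, perform $O(\sigma^2\alpha^{-2}\log C)$ independent tests, each with a fresh $Q\sim m$. Apply the median of means to the variables $X_i$ and $-Y_i$ of Algorithm 1. This estimates all $\bar l_i$ and $\bar u_i$ within $\alpha$, except with probability $1/(10C)$. Retire each $i$ whose estimated gap is at most $5\alpha$, and report the midpoint of its estimates, which has error at most $3.5\alpha$. Each round retires at least half of $J$, so $\lfloor\log_2C\rfloor+1\le C$ rounds suffice. ∎

### B.7 Proof of Theorem 3

Given $Q$, let $Q^\circ$ have the same marginal on $\mathcal X$ and independent uniform labels. Every classifier $g$ has loss $L_g(Q^\circ)=1/2$. Let $\lambda_1$ and $\delta$ come from Proposition 2 at $Q^\circ$. Let $\lambda_2$ be the law of the function $L_g$, where $g$ is the output under $Q^\circ$. Put $\lambda=(\lambda_1+\lambda_2)/2$ and $\delta'=\min\{\delta,\alpha\}/\sqrt2$.

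Suppose $d_\lambda(P,Q^\circ)\le\delta'$, and run the protocol under $Q^\circ$.

- Since $d_{\lambda_1}(P,Q^\circ)\le\delta$, we have $L_g(P)\le\min_iL_i(P)+\alpha$ with probability at least $0.6$.
- Since $d_{\lambda_2}(P,Q^\circ)\le\alpha$, we have $L_g(P)\ge\frac12-2\alpha$ with probability at least $0.75$.

Some $g$ satisfies both, so $L_i(P)\ge\frac12-3\alpha$ for every $i$. Lemma 2, applied to $-L_i$, gives $l_i\in\mathcal F(\lambda,3\alpha/\delta')$ with $l_i\le L_i$ and $l_i(Q^\circ)=\frac12-3\alpha$.

Define $u_i(x,y)=1-l_i(x,-y)$. Then $u_i\ge L_i$, because $L_i(x,y)=1-L_i(x,-y)$. The gap $1-l_i(x,y)-l_i(x,-y)$ does not depend on $y$, so its mean under $Q$ equals its mean under $Q^\circ$, which is $6\alpha$.

Finally, mix $\lambda$ equally with its label-flipped copy. Both $l_i$ and $u_i$ are represented in the mixed design, with norms larger by a factor of at most $\sqrt2$. Hence $U_{\Phi_{\rm all}}(6\alpha)\le6\alpha/\min\{\delta,\alpha\}$, as claimed. Theorem 2 gives the number of tests. ∎

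### B.8 Proof of Theorem 4

**Lower bound** Run an error-free scheme on $Q$, fixing coins for which it uses at most its expected number of anchors. Call these anchors $\phi_1,\dots,\phi_r$. Every $P$ with the same $r$ scores produces the same run, so $L_i(P)$ is within $\alpha$ of the reported value. By linear programming duality,
$$\max\{L_i(P):\phi_j(P)=\phi_j(Q)\text{ for all }j\}=\min\{u(Q):u\ge L_i,\ u\in\operatorname{span}(1,\phi_1,\dots,\phi_r)\}.$$
The analogous identity holds for the minimum. Together they give a $2\alpha$-sandwich.

**Upper bound** For each $Q$, choose $r_\Phi(\alpha)$ anchors and $\alpha$-sandwiches in their span with the constants. Given the undecided set $J$, draw $Q$ from a distribution satisfying (1), and ask for the scores of its anchors. These determine $l_i^Q(P)$ and $u_i^Q(P)$ exactly. Retire each $i$ whose gap is at most $2\alpha$, and report the midpoint, which is always accurate.

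By Markov's inequality, at most $\frac34|J|$ learnwares remain in expectation. The expected number of rounds is at most $\sum_{t\ge0}\min\{1,C(3/4)^t\}\le\log_{4/3}C+5$.

**From exact to private** Fix $Q$ and $\alpha$-sandwiches in the span of the constants and $r_\Phi(\alpha)$ anchors. As a subspace of $L_1(Q)$, this span has dimension $n\le r_\Phi(\alpha)+1$. Lewis's theorem [22] provides a basis $h=(h_1,\dots,h_n)$ with
$$\mathbb E_Q\big[hh^{\top}/\|h\|\big]=I .$$
Taking traces gives $\mathbb E_Q\|h\|=n$. For $f=\langle p,h\rangle$, we have $\|p\|^2=\mathbb E_Q[f^2/\|h\|]\le\|p\|\,\mathbb E_Q|f|$. Each sandwich function has $\mathbb E_Q|f|\le1+\alpha\le2$, so its coefficient vector has norm at most $2$.

Let $G$ be the set of points in the support of $Q$ with $\|h\|\le n/\alpha$. Then $Q(G^c)\le\alpha$. Therefore $l_i\mathbf 1_G$ and $u_i\mathbf 1_G+\mathbf 1_{G^c}$ form a $2\alpha$-sandwich of $L_i$ at $Q$.

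The feature map $\big(\frac\alpha nh\mathbf 1_G,\ \mathbf 1_{G^c}\big)$ has norm at most $1$. In its RKHS, these sandwich functions have norm at most $\sqrt{(2n/\alpha)^2+1}\le\sqrt5\,n/\alpha$. Proposition 1 places them in $\mathcal F(\lambda,3n/\alpha)$ for a single design $\lambda$ on $\Phi_{\rm all}$. ∎
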